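\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Sharp slow-drift tracking error bounds of\\ constant gain least-mean-squares algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant gain least-mean-squares (LMS) algorithms track poorly when the elements of the design vector are nearly linearly dependent. This work determines how much of this loss can be removed by momentum, averaging, or any other memory with constant scalar coefficients and one gradient per sample. The design vectors are independent and identically distributed with finite fourth moments, the noise is Gaussian, and the parameter has a difference of order $\beta\ge1/2$ that is bounded in mean square. In the slow-drift limit, we find the minimax time-averaged excess prediction error with its exact constant. We then compare the best constant gain algorithm with this benchmark, in the worst case over designs of any dimension with condition number at most $\kappa$. The ratio is bounded for $\beta<1$. For bounded velocity ($\beta=1$) it is asymptotic to $(3\log^2\kappa/(128\pi))^{2/3}$, and for $\beta>1$ it is of order $\kappa^{(\beta-1)/(\beta(2\beta+1))}$. The lower bounds allow unlimited memory and full knowledge of the design law. Explicit algorithms storing $O(\log\kappa)$ vectors attain all three orders.
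\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{east}-mean-squares (LMS) algorithms keep their gain constant so that they can follow a moving parameter. Liu and Clark \cite{liu} gave a fourth-moment condition under which the error is bounded when the parameter is fixed. They drew attention to design vectors with linearly dependent elements and left a moving parameter for future work. These two issues interact, because the lag of LMS grows with the reciprocal of the smallest nonzero eigenvalue of the design covariance $\bR$. A matrix gain can correct this, but its cost is quadratic in the dimension. Cheaper variants keep the gains scalar and add memory through momentum or averaging. We ask whether any such variant can track as well as the best estimator, whatever the design.

Classical tracking theory evaluates algorithms for a given stochastic drift model \cite{widrow,ljung,guo} and designs time-invariant gains for it \cite{sternad}. For drift that is only known to be bounded, error bounds appear in \cite{zhu,cutler}, and minimax results in \cite{sahu,sarkar}. These describe the problem through its extreme curvatures and total gradient noise. Tracking bounds for momentum LMS with dependent data are proved in \cite{jin}, while \cite{sahu} shows that standard momentum can amplify the lag. Limits on convergence rates under a known model of time variation are given in \cite{vanscoy}. For a fixed parameter, Yarotsky \cite{yarotsky} showed that long memory accelerates stochastic gradient descent. To our knowledge, the best tracking accuracy of the whole constant gain class has not been determined.

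We determine it for independent and identically distributed (IID) designs, Gaussian noise and slow drift, in the worst case over designs with a given condition number $\kappa$. The answer has a phase transition at bounded velocity. For rougher trajectories, scalar gains are minimax up to a constant. At bounded velocity they lose a factor of order $\log^{4/3}\kappa$, and we find its exact constant. For smoother trajectories they lose a power of $\kappa$, which is $\kappa^{1/10}$ for bounded acceleration.

Several ingredients are classical. Our benchmark uses a least favorable spectrum, as in \cite{pinsker,kassam}. Our filters are related to Bode's fractional-power loops \cite{bode}, their use in \cite{yarotsky}, and aggregated momentum \cite{lucas}. Mapping a slit plane to a half-plane is the standard approach to gain margins \cite{khargonekar}. The main new step is to apply the Poisson inequality to both the resulting function and its reciprocal. This turns a bound on the lag into a sharp lower bound on the noise.

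Section~\ref{sec:bounds} states and proves the error bounds. Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Tracking Error Bounds of LMS}\label{sec:bounds}

We consider the regression model
\begin{equation}
z_k=\bh_k^T\bt_k^*+\epsilon_k,\qquad k=0,1,\dots,
\end{equation}
where the sequences $(\bh_k)$, $(\epsilon_k)$ and $(\bt_k^*)$ are mutually independent. The noise is IID $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The design vectors $\bh_k\in\mathbb R^m$ are IID with $\bR=\E[\bh_k\bh_k^T]\ne0$ and
\begin{equation}\label{eq:fourth}
\E(\bh_k^T\bx)^4\le C_4\|\bx\|_{\bR}^4\quad\text{for all }\bx,\qquad \|\bx\|_{\bR}^2:=\bx^T\bR\bx .
\end{equation}
Every design with finite fourth moments satisfies \eqref{eq:fourth} for some $C_4\ge1$, and $C_4=3$ for centered Gaussian designs. The matrix $\bR$ may be singular. We write $\lambda_i$ for its nonzero eigenvalues and call $\max_i\lambda_i/\min_i\lambda_i$ its condition number.

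Let $q$ be the unit delay, acting on sequences that vanish for $k<0$. Fix $\beta\ge1/2$ and $\delta>0$. A deterministic or random trajectory is \emph{admissible} if
\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\E\|\bw_k\|^2\le\delta^2,\qquad \bw:=(1-q)^\beta\bt^* .
\end{equation}
Thus $\beta=1$ bounds the velocity and $\beta=2$ bounds the acceleration. An estimator computes $\hat\bt_k$ from $(\bh_j,z_j)_{j<k}$. Its \emph{tracking error} is the worst excess prediction error
\begin{equation}
\Err=\sup_{\bt^*\text{ admissible}}\ \limsup_{n\to\infty}\frac1n\sum_{k<n}\E\|\hat\bt_k-\bt_k^*\|_{\bR}^2 .
\end{equation}

A \emph{constant gain algorithm} is an estimator of the form
\begin{equation}\label{eq:alg}
\bu_k=\bh_k(z_k-\bh_k^T\bx_k),\qquad \bx=G(q)\bu,\qquad \hat\bt=H(q)\bu,
\end{equation}
where $G$ and $H$ are arbitrary real scalar power series without constant term. LMS with gain $a$ is the case $G=H=aq/(1-q)$. The class also contains leaky LMS, heavy-ball and Nesterov momentum, any number of momentum buffers, and any time-invariant averaging of the iterates.

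Let $\Err_*$ be the infimum of $\Err$ over all estimators, and let $\Err_{\rm cg}$ be the infimum over \eqref{eq:alg}. In both cases the choice may depend on $\beta$, $\delta$, $\sigma$ and the design law. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$.

\subsection{The minimax error}

We first separate lag from noise. For a power series, $\|\cdot\|_2$ is the $\ell^2$ norm of the coefficients. The norm $\|\cdot\|_\infty$ is the supremum on the unit disc, and is infinite if the series diverges there. In the next lemma we allow a different pair $(G_i,H_i)$ along each eigenvector of $\bR$. Put
\begin{equation}\label{eq:AN}
T_i=\frac{\lambda_iH_i}{1+\lambda_iG_i},\qquad
A=\max_i\lambda_i\Big\|\frac{1-T_i}{(1-q)^\beta}\Big\|_\infty^2,\qquad
N=\sum_i\|T_i\|_2^2 .
\end{equation}
A superscript $\circ$ marks the corresponding quantity when each $H_i$ is replaced by $G_i$.

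\begin{lemma}\label{lem:AN}
We always have $\Err\ge\delta^2A+\sigma^2N$. If $C_4N^\circ<1$, then
\begin{equation}\label{eq:upperAN}
\Err\le\delta^2A+(\sigma^2+C_4\Err^\circ)N,\qquad
\Err^\circ\le\frac{\delta^2A^\circ+\sigma^2N^\circ}{1-C_4N^\circ}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\bu_k=\bR(\bt_k^*-\bx_k)+\boldsymbol\xi_k$. All second moments are finite, by induction on $k$. Given the whole trajectory and the past data, $\boldsymbol\xi_k$ has mean zero. By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, its $i$th eigencoordinate has conditional variance between $\lambda_i\sigma^2$ and $\lambda_i(\sigma^2+C_4\|\bx_k-\bt_k^*\|_{\bR}^2)$.

Solving \eqref{eq:alg} in this coordinate gives
\[
\sqrt{\lambda_i}\,(\hat\theta_i-\theta_i^*)=-M_i(q)w_i+\lambda_i^{-1/2}T_i(q)\xi_i,\qquad
M_i=\sqrt{\lambda_i}\,\frac{1-T_i}{(1-q)^\beta}.
\]
The variables $\xi_{i,k}$ at different times are orthogonal to each other and to the first term. By causality,
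\[
\sum_{k<n}\E\|\hat\bt_k-\bt_k^*\|_{\bR}^2\le A\sum_{k<n}\E\|\bw_k\|^2
+N\sum_{k<n}\big(\sigma^2+C_4\E\|\bx_k-\bt_k^*\|_{\bR}^2\big).
\]
This gives the first bound in \eqref{eq:upperAN}. Taking $H_i=G_i$ and rearranging gives the second.

For the lower bound, the noise terms contribute at least $\sigma^2N$ in the limit, for every trajectory. The norm of the $n\times n$ lower triangular Toeplitz matrix of $M_i$ increases to $\|M_i\|_\infty$. Take a top right singular vector of this matrix, with squared length $n\delta^2$. Let $w_i$ consist of consecutive copies of it with independent random signs, and let the other coordinates vanish. Different blocks contribute orthogonally, so the average lag term is at least $\delta^2$ times the squared matrix norm. Now take the supremum over $n$ and $i$.
\end{proof}

\begin{thm}\label{thm:minimax}
Under the model above, put $\tau=\tr\bR^{1/(2\beta)}$ and
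\begin{equation}
\Pi=\big((2\beta+1)\delta^2\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta\sigma^2\tau}{\pi}\Big)^{\frac{2\beta}{2\beta+1}} .
\end{equation}
There is $c_\beta>0$ such that $|\Err_*/\Pi-1|\lesssim C_4\Pi/\sigma^2$ whenever $C_4\Pi\le c_\beta\sigma^2$. In particular, for $\beta=1$ and $\delta\to0$,
\[
\Err_*\sim(12/\pi^2)^{1/3}\big(\delta\sigma^2\tr\bR^{1/2}\big)^{2/3}.
\]
\end{thm}

\begin{proof}
Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$, and let $\Delta=|1-e^{i\omega}|$. For $\Lambda>0$ define
\[
\psi_i=\min\{1,\Lambda\Delta^{2\beta}/\lambda_i\},\qquad \ell_i=-\langle\log\psi_i\rangle,\qquad \mu_i=\langle1-\psi_i\rangle\le\ell_i .
\]
By continuity we can choose $\Lambda$ so that $\delta^2\Lambda=\sigma^2\sum_i\mu_i$. Put $\ell=\sum_i\ell_i$.

\emph{Lower bound.} Let the eigencoordinates of $\bt^*$ be independent stationary Gaussian sequences with spectral densities $f_i=\min\{B,\sigma^2(\psi_i^{-1}-1)/\lambda_i\}$, where $B<\infty$. This trajectory is admissible, because
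\[
\lim_{k\to\infty}\E\|\bw_k\|^2=\sum_i\langle\Delta^{2\beta}f_i\rangle\le\frac{\sigma^2}{\Lambda}\sum_i\mu_i=\delta^2 .
\]
Let $\Sigma$ be the covariance of $(\bt_0^*,\dots,\bt_k^*)$. Its posterior covariance, given the data before time $k$, is
\[
\Sigma^{1/2}(I+\Sigma^{1/2}\mathcal J\Sigma^{1/2})^{-1}\Sigma^{1/2},\qquad
\mathcal J=\sigma^{-2}\operatorname{diag}(\bh_0\bh_0^T,\dots,\bh_{k-1}\bh_{k-1}^T,0).
\]
Matrix inversion is operator convex, so the expectation of this matrix dominates its value at $\E\mathcal J$. That value is the posterior covariance when each $\sqrt{\lambda_i}\theta^*_{i,j}$, $j<k$, is observed separately in white Gaussian noise of variance $\sigma^2$.

The Kolmogorov--Szeg\H{o} formula \cite{brockwell} says that a stationary Gaussian sequence with spectral density $f$ has one-step prediction variance $\exp\langle\log f\rangle$ given its infinite past. A finite past can only increase this variance. Applying the formula to the separate observations and subtracting the noise gives
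\[
\Err_*\ge\sum_i\big(\exp\langle\log(\sigma^2+\lambda_if_i)\rangle-\sigma^2\big).
\]
Letting $B\to\infty$ yields $\Err_*\ge\sigma^2\sum_i(e^{\ell_i}-1)\ge\sigma^2\ell$.

\emph{Upper bound.} Let $S_i$ be the outer function on the disc with boundary values $|S_i|^2=e^{\ell_i}\psi_i$ and $S_i(0)=1$. Its coefficients are real. Take $G_i=H_i=(S_i^{-1}-1)/\lambda_i$, so that $T_i=1-S_i$. Since $S_i/(1-q)^\beta$ is outer, its boundary modulus gives $A\le\Lambda e^\ell$. Also,
\[
\|T_i\|_2^2=e^{\ell_i}(1-\mu_i)-1\le e^{\ell_i-\mu_i}-1\le e^\ell(\ell_i-\mu_i).
\]
Lemma~\ref{lem:AN} gives $\Err_*\le\sigma^2\ell e^\ell/(1-C_4\ell e^\ell)$ when the denominator is positive.

\emph{Evaluation of $\ell$.} Put $\omega_i=(\lambda_i/\Lambda)^{1/(2\beta)}$ and $u=\sum_i\omega_i$. The equation for $\Lambda$ becomes
\[
u^{2\beta}\sum_i\mu_i=\delta^2\tau^{2\beta}/\sigma^2\asymp(\Pi/\sigma^2)^{2\beta+1}.
\]
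Since $\mu_i\gtrsim\min\{\omega_i,1\}$, we have $u\lesssim\Pi/\sigma^2$ for small $c_\beta$. Substituting $d\omega=d\Delta/\sqrt{1-\Delta^2/4}$ gives
\[
\ell_i=\frac{2\beta}{\pi}\omega_i(1+O(u^2)),\qquad \mu_i=\frac{2\beta}{(2\beta+1)\pi}\omega_i(1+O(u^2)).
\]
Hence $\sigma^2\ell=\Pi(1+O(u^2))$, and the two bounds prove the theorem.
\end{proof}

The weighted arithmetic--geometric mean inequality relates Lemma~\ref{lem:AN} to this benchmark:
\begin{equation}\label{eq:amgm}
\delta^2A+\sigma^2N\ge\Pi\Big(\frac{A^{1/(2\beta)}N}{b_*\tau}\Big)^{\frac{2\beta}{2\beta+1}},\qquad b_*:=\frac{4\beta^2}{(2\beta+1)\pi},
\end{equation}
with equality when $\sigma^2N=2\beta\delta^2A$.

\subsection{The cost of constant scalar gains}

Define the worst slow-drift loss
\begin{equation}\label{eq:Gamma}
\Gamma_\beta(\kappa)=\sup\ \limsup_{\delta\to0}\frac{\Err_{\rm cg}}{\Err_*}.
\end{equation}
The supremum is over all dimensions and all IID designs with finite fourth moments and condition number at most $\kappa$. The following is our main result.

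\begin{thm}\label{thm:main}
As $\kappa\to\infty$,
\begin{align*}
\Gamma_\beta(\kappa)&\asymp1 &&\text{if }\tfrac12\le\beta<1,\\
\Gamma_\beta(\kappa)&=(1+o(1))\Big(\frac{3\log^2\kappa}{128\pi}\Big)^{2/3} &&\text{if }\beta=1,\\
\Gamma_\beta(\kappa)&\asymp\kappa^{\frac{\beta-1}{\beta(2\beta+1)}} &&\text{if }\beta>1 .
\end{align*}
The lower bounds already hold for Gaussian designs. Each order is attained by an algorithm that stores $O(\log\kappa)$ vectors and uses $O(m\log\kappa)$ operations per sample. Its coefficients depend on the design only through $\tau$ and an interval of ratio $\kappa$ containing the $\lambda_i$. For $\beta=1$, the stated constant is attained within a factor $1+\varepsilon$ with $O_\varepsilon(\log\kappa)$ vectors.
\end{thm}

By rescaling, we assume throughout the proof that $\lambda_i\in[1,\kappa]$. We write
\[
L=\tfrac12\log\kappa,\qquad \Omega=\kappa^{1/(2\beta)},\qquad
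\|T\|^2=\sup_{x>0}\frac1{2\pi}\int_{\mathbb R}|T(x+i\omega)|^2d\omega,
\]
the last for functions $T(s)$ analytic in $\re s>0$.

\begin{proof}[Proof of the upper bounds]
\emph{Step 1: reduction to continuous time.} Let $G(s)$ and $H(s)$ be strictly proper real rational functions. Suppose that for every $\lambda\in[1,\kappa]$, both $T_\lambda=\lambda H/(1+\lambda G)$ and $T_\lambda^\circ$ have all their poles in $\re s<0$ and equal $1+O(|s|^\beta)$ near zero. Suppose also that
\begin{equation}\label{eq:target}
\sqrt\lambda\,|1-T_\lambda(i\omega)|\le B\omega^\beta\quad(\omega>0),\qquad \|T_\lambda\|^2\le b\lambda^{1/(2\beta)} .
\end{equation}
We claim that
\begin{equation}\label{eq:transfer}
\Gamma_\beta(\kappa)\le\big(B^{1/\beta}b/b_*\big)^{2\beta/(2\beta+1)} .
\end{equation}

Fix a design and substitute $s=(1-q)/(aq)$ in $G$ and $H$, where $a>0$. This gives an algorithm of the form \eqref{eq:alg}. The disc $|q|\le1$ corresponds to $|1+as|\ge1$, which for small $a$ contains no pole of $T_{\lambda_i}$ or $T^\circ_{\lambda_i}$. On the boundary circle we have $|1-q|=a|s|$, and this circle converges locally to the imaginary axis as $a\to0$.

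The function $|1-T_\lambda(s)|/|s|^\beta$ is continuous near that axis and vanishes at infinity. Therefore $A\le(B^2+o(1))a^{-2\beta}$. Dominated convergence, with $|T_\lambda(s)|=O(1/(1+|s|))$, gives $N\le(b+o(1))a\tau$. In the same way, $A^\circ=O(a^{-2\beta})$ and $N^\circ=O(a)$. Choose
\[
a^{2\beta+1}=2\beta B^2\delta^2/(\sigma^2b\tau).
\]
Then $\Err^\circ\to0$ as $\delta\to0$. Now \eqref{eq:transfer} follows from \eqref{eq:upperAN}, the equality case of \eqref{eq:amgm}, and Theorem~\ref{thm:minimax}.

\emph{Step 2: a family of filters.} For $v_0\ge1$ and $c_j,\alpha_j>0$, let
\begin{equation}\label{eq:v}
v(s)=v_0+\sum_{j=0}^J\frac{c_js}{s+\alpha_j},\qquad U_\lambda=\frac{\lambda v^2}{s^2+\lambda v^2}.
\end{equation}
The choice $G=H=(v/s)^2$ gives $T_\lambda=U_\lambda$. After the substitution of Step 1,
\[
\frac vs=\frac{av_0q}{1-q}+\sum_{j=0}^J\frac{ac_jq}{1-(1-a\alpha_j)q}.
\]
The algorithm therefore passes the gradient through two identical banks of $J+2$ accumulators. Since $\re(v/s)>0$ for $\re s\ge0$ and $s\neq0$, all poles of $U_\lambda$ lie in $\re s<0$.

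On $s=i\omega$, $\omega>0$, we have $\re v\ge v_0$. Put
\[
r=\operatorname{Im}v=\sum_j\frac{c_j\alpha_j\omega}{\omega^2+\alpha_j^2}.
\]
Direct expansion gives
\begin{equation}\label{eq:identity}
|\lambda v^2-\omega^2|^2=(\lambda|v|^2-\omega^2)^2+4\lambda r^2\omega^2 .
\end{equation}
Moreover, $|\sqrt\lambda v-\omega|\ge\sqrt\lambda r$ and $|\sqrt\lambda v+\omega|\ge\sqrt\lambda|v|$. It follows that
\begin{equation}\label{eq:basic}
\sqrt\lambda\,|1-U_\lambda|\le\frac{\omega}{2r},\qquad |U_\lambda|\le\frac{|v|}{r},
\end{equation}
and
\begin{equation}\label{eq:low}
|1-U_\lambda|\le\frac{4\omega^2}{3\lambda v_0^2}\qquad\text{for }\omega\le v_0/2 .
\end{equation}

We also need to estimate the resonance peak. Termwise differentiation gives $|\omega\,dv/d\omega|\le r$ and $|\omega\,dr/d\omega|\le r$. Suppose that $\zeta:=r/|v|\le\zeta_0\le1/2$ for all $\omega$. Then $X=\omega/|v|$ satisfies $d\log X/d\log\omega\ge1-\zeta_0$. Let $\omega_\lambda$ be the unique solution of $X=\sqrt\lambda$. By \eqref{eq:identity},
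\[
|U_\lambda|^2=\frac{\lambda^2}{(\lambda-X^2)^2+4\lambda\zeta^2X^2}.
\]
Fix $\eta\in(0,1]$ and let $I_\lambda=[e^{-\eta}\omega_\lambda,e^\eta\omega_\lambda]$. Dropping the second term of the denominator gives
\begin{equation}\label{eq:off}
|U_\lambda|\le(1-e^{-\eta})^{-1}\min\{1,\omega_\lambda/\omega\}\qquad\text{outside }I_\lambda .
\end{equation}
Inside $I_\lambda$ we have $\zeta\ge e^{-2\eta}\zeta(\omega_\lambda)$ and $d\omega\le e^\eta|v(i\omega_\lambda)|\,dX/(1-\zeta_0)$. For constant $\zeta$, the integral of the displayed expression for $|U_\lambda|^2$ over $X>0$ is $\pi\sqrt\lambda/(4\zeta)$. Hence
\begin{equation}\label{eq:peak}
\frac1\pi\int_{I_\lambda}|U_\lambda|^2d\omega\le\frac{e^{3\eta}}{1-\zeta_0}\,\frac{\sqrt\lambda\,|v(i\omega_\lambda)|^2}{4r(\omega_\lambda)} .
\end{equation}

\emph{Step 3: the case $1/2\le\beta<1$.} Take $G=H=(v/s)^2$ with $v_0=1$, $\alpha_j=e^j$, $c_j=e^{(1-\beta)j}$ and $J=\lceil\log\Omega\rceil$. Summing geometric series gives $|v|\lesssim1+\omega^{1-\beta}$.

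For a large constant $C$ and $\omega\ge C\lambda^{1/(2\beta)}$, we thus have $\lambda|v|^2\le\omega^2/2$. In this range $|1-U_\lambda|\le2$ and $|U_\lambda|\lesssim\lambda\omega^{-2\beta}$. For $1/2\le\omega\le C\lambda^{1/(2\beta)}$, the nearest $\alpha_j$ gives $r\gtrsim\omega^{1-\beta}$. Then \eqref{eq:basic} gives $\sqrt\lambda|1-U_\lambda|\lesssim\omega^\beta$ and $|U_\lambda|\lesssim1$. For $\omega\le1/2$ we use \eqref{eq:low}. Since $4\beta>1$, these estimates prove \eqref{eq:target} with $B,b\lesssim1$.

\emph{Step 4: the case $\beta=1$.} Fix a small $\varepsilon>0$ and let $L\to\infty$. Put $L'=(1+\varepsilon)L$. For $0\le t\le(1+\varepsilon/2)L$ define
\[
f(t)=\max\Big\{1,\frac{L'}{2(L'-t)}\Big\}^2,\qquad F(t)=\int_0^tf .
\]
Then $F(t)=t$ for $t\le L'/2$, and $F(t)=L'^2/(4(L'-t))$ afterwards. Thus
\[
F^2\le L'^2f/4,\qquad 1\le f=O_\varepsilon(1),\qquad |(\log f)'|\le4/(\varepsilon L).
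\]
Take $G=H=(v/s)^2$ with
\[
v_0=\sqrt L,\qquad \alpha_j=e^{j\varepsilon},\qquad c_j=\varepsilon f(j\varepsilon)/\pi,\qquad 0\le j\varepsilon\le(1+\varepsilon/2)L .
\]
At $\omega=e^t$ we have $r=\frac{\varepsilon}{2\pi}\sum_jf(j\varepsilon)\operatorname{sech}(t-j\varepsilon)$. So $r=O_\varepsilon(1)$ and $\sqrt L\le|v|=O_\varepsilon(L)$ everywhere, and we may take $\zeta_0=o(1)$.

Consider the band $\sqrt L/2\le\omega\le e^{(1+\varepsilon/4)L}$. In this band the distance from $t$ to both ends of the grid $\{j\varepsilon\}$ tends to infinity. Unimodality gives $\varepsilon\sum_{j\in\mathbb Z}\operatorname{sech}(t-j\varepsilon)\ge\pi-\varepsilon$. Therefore, for large $L$ and throughout the band,
\begin{equation}\label{eq:band}
r\ge\frac{(1-\varepsilon)f(t)}2,\qquad
|v|\le v_0+\sum_jc_j\min\{1,e^{t-j\varepsilon}\}\le\frac{F(t)}\pi+2\sqrt L .
\end{equation}
The first bound in \eqref{eq:target} now holds with $B=1/(1-\varepsilon)$. Inside the band it follows from \eqref{eq:basic}, and below the band from \eqref{eq:low}. Above the band, $\lambda|v|^2\le\omega^2/2$, so $\sqrt\lambda|1-U_\lambda|\le2e^L\le\omega$.

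Every $\omega_\lambda=\sqrt\lambda|v(i\omega_\lambda)|$ lies in the band. There, \eqref{eq:band} gives
\[
\frac{|v|^2}{4r}\le\frac{\big(L'/(2\pi)+2\sqrt L\big)^2}{2(1-\varepsilon)} .
\]
Apply \eqref{eq:off} and \eqref{eq:peak} with $\eta=\varepsilon$. The frequencies outside $I_\lambda$ contribute only $O_\varepsilon(L\sqrt\lambda)$. Hence \eqref{eq:target} holds with $b=(1+O(\varepsilon))L^2/(8\pi^2)$. Since $b_*=4/(3\pi)$, we get
\[
Bb/b_*=(1+O(\varepsilon))\frac{3L^2}{32\pi}=(1+O(\varepsilon))\frac{3\log^2\kappa}{128\pi}.
\]

\emph{Step 5: the case $\beta>1$.} Put $\gamma=1-1/\beta$, $n=\lceil\beta\rceil$ and $J=\lceil\log\Omega\rceil$. Take
\[
v_0=1,\qquad \alpha_j=e^j,\qquad c_j=\tfrac12(1-e^{-\gamma})\big(e^{-\gamma j}+e^{-\gamma(J-j)}\big).
\]
Then $\sum_jc_j\le1$, so $1\le|v|\le2$ and $\zeta\le1/2$. The nearest $\alpha_j$ gives
\begin{equation}\label{eq:rsmooth}
r\gtrsim\omega^{-\gamma}+(\omega/\Omega)^\gamma\ \text{ on }[1/2,\Omega],\qquad r\gtrsim\Omega/\omega\ \text{ on }[\Omega,\infty).
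\end{equation}
By \eqref{eq:basic} and \eqref{eq:low}, it follows that $|1-U_\lambda|\lesssim\omega$ for all $\omega$. Define
\[
Q=\Big(\frac s{s+\rho}\Big)^n,\qquad P=1-\Big(\frac s{s+\Omega}\Big)^n,\qquad G=\frac{v^2}{s^2Q},\qquad H=PG,
\]
and let $D=1-(1-U_\lambda)(1-Q)$. Since $|1-Q|\le n\rho/\omega$, a small constant $\rho=\rho(\beta)>0$ ensures $|D-1|\le1/2$ on the imaginary axis. By the maximum principle, the same holds in the right half-plane. Direct calculation gives
\[
T_\lambda^\circ=\frac{U_\lambda}D,\qquad 1-T_\lambda^\circ=\frac{Q(1-U_\lambda)}D,\qquad T_\lambda=PT_\lambda^\circ .
\]
Thus the conditions of Step 1 on the poles and at $s=0$ hold.

For the lag, write $1-T_\lambda=(1-P)+PQ(1-U_\lambda)/D$. We have $\sqrt\lambda|1-P|\le\sqrt\kappa(\omega/\Omega)^\beta=\omega^\beta$ and $|P|\le n\min\{1,\Omega/\omega\}$. For $\omega\ge1/2$, \eqref{eq:basic} and \eqref{eq:rsmooth} give
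\[
\sqrt\lambda\,|P(1-U_\lambda)|\le|P|\,\omega/(2r)\lesssim\omega^\beta,
\]
because $1+\gamma\le\beta$. For $\omega\le1/2$ we use \eqref{eq:low} and $|Q|\le(\omega/\rho)^n$. Hence $B\lesssim1$.

For the noise, note that $\sqrt\lambda\le\omega_\lambda\le2\sqrt\lambda$. Equations \eqref{eq:off} and \eqref{eq:peak} with $\eta=1$, followed by \eqref{eq:rsmooth}, give
\[
\|T_\lambda\|^2\lesssim\min\{\Omega,\omega_\lambda\}+\min\Big\{1,\frac\Omega{\omega_\lambda}\Big\}^2\frac{\omega_\lambda}{r(\omega_\lambda)}
\lesssim\Omega^\gamma\omega_\lambda^{1-\gamma}\lesssim\Omega^\gamma\lambda^{1/(2\beta)} .
\]
So $b\lesssim\Omega^\gamma$, and \eqref{eq:transfer} gives $\Gamma_\beta(\kappa)\lesssim\kappa^{\gamma/(2\beta+1)}$, as required.
\end{proof}

The lower bounds use one property of \eqref{eq:alg}: the reciprocal of $\lambda H/(1+\lambda G)$ is affine in $1/\lambda$. For $\kappa>1$, parametrize $[1,\kappa)$ by $y\in[0,\infty)$ through
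\begin{equation}\label{eq:y}
\lambda=\frac{1+y^2}{1+y^2/\kappa},\qquad\text{so that}\qquad \lambda\le1+y^2,\quad \lambda^{-1/2}\le y^{-1}+e^{-L}.
\end{equation}

\begin{lemma}\label{lem:limit}
Let $b=b_*\Gamma_\beta(\kappa)^{(2\beta+1)/(2\beta)}$, and let $\nu$ be a finite positive measure on $[1,\kappa]$. There are analytic functions $W$ and $T_\lambda$, $\lambda\in[1,\kappa]$, on $\re s>0$, real on the positive axis, such that $\re W>0$ and
\begin{gather}
|1-T_\lambda(s)|\le|s|^\beta/\sqrt\lambda,\label{eq:lag}\\
\int\|T_\lambda\|^2d\nu\le b\int\lambda^{1/(2\beta)}d\nu,\label{eq:noise}\\
T_\lambda=T_\kappa\,\frac{1+y^2}{W^2+y^2}\qquad(\lambda<\kappa).\label{eq:form}
\end{gather}
\end{lemma}

\begin{proof}
Normalize $\nu$ to have mass one. Choose centered Gaussian designs whose spectra lie in $[1,\kappa]$ and contain $1$, $\kappa$ and a $1/n$-net of this interval. By increasing multiplicities, arrange that their empirical spectral distributions $\nu_n$ converge weakly to $\nu$.

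By \eqref{eq:Gamma} and Theorem~\ref{thm:minimax}, the $n$th design has a drift level and an algorithm with $\Pi\le1/n$ and $\Err\le(\Gamma_\beta(\kappa)+1/n)\Pi$. Let $T_{n,\lambda}(q)$ be its transfer function \eqref{eq:AN} at the eigenvalue $\lambda$, and put $a_n=A_n^{-1/(2\beta)}$. Lemma~\ref{lem:AN} and \eqref{eq:amgm} give
\begin{equation}\label{eq:Nn}
N_n\to0,\qquad N_n/a_n\le(b+o(1))\tau_n .
\end{equation}
In particular, $T_{n,1}\to0$ pointwise in the disc. Thus $\liminf A_n\ge|1-q|^{-2\beta}$ for every $|q|<1$, and so $a_n\to0$.

The functions $T_{n,\lambda}(e^{-a_ns})$ satisfy \eqref{eq:lag}, since $|1-e^{-a_ns}|\le a_n|s|$. They therefore form a normal family. Pass to a subsequence along which those with $\lambda=1$ and $\lambda=\kappa$ converge, to $T_1$ and $T_\kappa$. If eigenvalues $\lambda_n$ tend to $\lambda$, the affine property shows that any limit point $T_\lambda$ of the corresponding functions satisfies
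\begin{equation}\label{eq:affine}
T_\lambda\big(pT_\kappa+(1-p)T_1\big)=T_1T_\kappa,\qquad\text{where}\quad\frac1\lambda=p+\frac{1-p}\kappa .
\end{equation}
The factor in parentheses tends to $1$ as $s\to0$, so it is not identically zero. Hence $T_\lambda$ is unique and the convergence is locally uniform. This defines $T_\lambda$ for all $\lambda\in[1,\kappa]$ and proves \eqref{eq:lag}.

Parseval's identity and Fatou's lemma on each vertical line give $\|T_\lambda\|^2\le\liminf\|T_{n,\lambda_n}\|_2^2/a_n$. Couple $\lambda_n\sim\nu_n$ and $\lambda\sim\nu$ through their quantile functions, so that $\lambda_n\to\lambda$ almost surely. Fatou's lemma and \eqref{eq:Nn} then give \eqref{eq:noise}.

Finally, let $\Phi=T_\kappa/T_1$, which is meromorphic. Since $p=1/(1+y^2)$, \eqref{eq:affine} reads $T_\lambda(\Phi+y^2)=(1+y^2)T_\kappa$. Thus $T_\kappa$ vanishes wherever $\Phi$ is negative real. If $\Phi$ is nonconstant, its image is open in the Riemann sphere. If this image met $(-\infty,0]\cup\{\infty\}$, it would contain an interval of negative numbers. Then $T_\kappa$ would have uncountably many zeros, which is impossible. If $\Phi$ is constant, it equals $1$. In either case the principal square root $W=\sqrt\Phi$ has the required properties.
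\end{proof}

We recall the Herglotz representation \cite[Ch.~I]{garnett}. If $W$ is analytic with positive real part in $\re s>0$ and is real on the positive axis, then $W(x)/x=c+\int_{[0,\infty)}(x^2+\omega^2)^{-1}d\mu(\omega)$. Here $c\ge0$, and the positive measure $\mu$ has absolutely continuous part $\frac2\pi\re W(i\omega)\,d\omega$. Thus $W(x)/x$ is nonincreasing. Applying the representation to both $W$ and $1/W$ gives
\begin{equation}\label{eq:poisson}
\frac{W(x)}x\ge\frac2\pi\int_0^\infty\frac{\re W(i\omega)}{x^2+\omega^2}d\omega,\qquad
\frac x{W(x)}\ge\frac2\pi\int_0^\infty\frac{x^2}{x^2+\omega^2}\re\frac1{W(i\omega)}\,d\omega .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For $\beta<1$ it suffices that $\Gamma_\beta\ge1$.

\emph{The case $\beta>1$.} Apply Lemma~\ref{lem:limit} with a point mass at $\lambda=\Omega^2<\kappa$. Let $x_0=2^{-1/\beta}$. By \eqref{eq:lag}, we have $W(x_0)^2=T_\kappa(x_0)/T_1(x_0)\le3$ and $T_\kappa(x_0\Omega)\ge1/2$. Since $W(x)/x$ is nonincreasing, $W(x_0\Omega)^2\le3\Omega^2\le3(1+y^2)$. Now \eqref{eq:form} gives $T_\lambda(x_0\Omega)\ge1/8$.

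The standard bound $|T(x)|^2\le\|T\|^2/(2x)$ yields $\|T_\lambda\|^2\gtrsim\Omega$. By \eqref{eq:noise}, $b\gtrsim\Omega^{1-1/\beta}$, which is the claim.

\emph{The case $\beta=1$.} We must show that $b\ge(1-o(1))L^2/(8\pi^2)$. Write $T_{[y]}$ for $T_\lambda$ under \eqref{eq:y}, and put
\[
M=e^{\sqrt L},\qquad x=e^{L/2}.
\]
In the variable $y$, let $\nu$ have density $y^{-2}$ on $[x,e^L]$, together with an atom of mass $1/y$ at each of $y=M$ and $y=xM$. Then $\int\sqrt\lambda\,d\nu\le L/2+O(1)$. We may assume that $b\le L^2$, so \eqref{eq:noise} gives
\begin{equation}\label{eq:I}
\mathcal I:=\int_x^{e^L}\|T_{[y]}\|^2\frac{dy}{y^2}\le b\,(L/2+O(1)),\qquad \|T_{[y]}\|^2\le yL^3\ \text{ for }y\in\{M,xM\}.
\end{equation}

For almost every $\omega$, the functions $W$ and $T_\kappa$ have finite nonzero boundary values at $i\omega$. At such points, clearing denominators shows that \eqref{eq:lag} and \eqref{eq:form} hold for all $y$ simultaneously. We restrict to these points with $1\le\omega\le e^L/M$, where $|1-T_\kappa|\le\omega e^{-L}\le1/M$.

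\emph{(i) The size of $W$.} For $y=4\omega$, \eqref{eq:y} and \eqref{eq:lag} give $|T_{[y]}|\ge1/2$. Then \eqref{eq:form} gives $|W|^2\le y^2+3(1+y^2)$, and so
\begin{equation}\label{eq:Wupper}
|W(i\omega)|\le9\omega .
\end{equation}
On the other hand, $|W(i\omega)|\le y$ implies $|T_{[y]}(i\omega)|\ge1/3$. Therefore
\begin{equation}\label{eq:bad}
\operatorname{meas}\{\omega\in[1,e^L/M]:|W(i\omega)|\le y\}\le9\pi\|T_{[y]}\|^2 .
\end{equation}
Define
\[
\mathcal B_1=\{\omega\in[M^2,x/M]:|W|\ge M\},\qquad
\mathcal B_2=\{\omega\in[xM^2,e^L/M]:|W|\ge xM\}.
\]
By \eqref{eq:I} and \eqref{eq:bad}, the part removed from each interval has $d\omega/\omega$ measure at most $9\pi L^3/M=o(1)$. Hence
\begin{equation}\label{eq:logmeasure}
\int_{\mathcal B_j}\frac{d\omega}\omega=(1-o(1))\frac L2,\qquad j=1,2 .
\end{equation}

\emph{(ii) The lag bound forces damping.} Suppose that $|W(i\omega)|\ge M$, and choose $y=|W(i\omega)|$. Then $|W^2+y^2|=2y\re W$. From \eqref{eq:form}, \eqref{eq:lag}, \eqref{eq:y} and \eqref{eq:Wupper},
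\[
|T_\kappa|\,\frac{y^2-1}{2y\re W}\le|T_\kappa-T_{[y]}|\le\frac\omega y+2\omega e^{-L}\le\frac\omega y\Big(1+\frac{18}M\Big).
\]
Since $\re(1/W)=\re W/y^2$, this means that, uniformly in such $\omega$,
\begin{equation}\label{eq:damping}
\re\frac1{W(i\omega)}\ge\frac{1-o(1)}{2\omega}.
\end{equation}
Integrating over $\mathcal B_1$ in the second inequality of \eqref{eq:poisson} gives $x/W(x)\ge(1-o(1))L/(2\pi)$. The first inequality of \eqref{eq:poisson} then limits the damping that remains for higher frequencies:
\begin{equation}\label{eq:budget}
\int_{\mathcal B_2}\frac{\re W(i\omega)}{\omega^2}\,d\omega\le(1+o(1))\frac{\pi^2}L .
\end{equation}

\emph{(iii) Weak damping amplifies noise.} For $\re W>0$, partial fractions give
\[
\int_0^\infty\frac{y^2\,dy}{|W^2+y^2|^2}=\frac\pi{4\re W}.
\]
On $\mathcal B_2$ we have $xM\le|W|\le9e^L/M$. The ranges $y<x$ and $y>e^L$ therefore contribute $O(1/(M|W|))$, which is $o(1/\re W)$. By \eqref{eq:form} and Tonelli's theorem,
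\[
\mathcal I\ge\frac1\pi\int_{\mathcal B_2}|T_\kappa|^2\int_x^{e^L}\frac{y^2\,dy}{|W^2+y^2|^2}\,d\omega
\ge\frac{1-o(1)}4\int_{\mathcal B_2}\frac{d\omega}{\re W}.
\]
Combining this with \eqref{eq:logmeasure}, \eqref{eq:budget} and the Cauchy--Schwarz inequality, we obtain
\[
(1-o(1))\frac{L^2}4\le\int_{\mathcal B_2}\frac{\re W}{\omega^2}d\omega\int_{\mathcal B_2}\frac{d\omega}{\re W}\le(1+o(1))\frac{4\pi^2}L\,\mathcal I .
\]
Together with \eqref{eq:I}, this gives $b\ge(1-o(1))L^2/(8\pi^2)$. Lemma~\ref{lem:limit} used only Gaussian designs, so the proof is complete.
\end{proof}

The same estimates show that the memory used at bounded velocity is nearly minimal.

\begin{corollary}\label{cor:memory}
Let $\beta=1$, and restrict \eqref{eq:alg} to rational $G$ of degree at most $d\ge1$, with $H$ arbitrary. There is an absolute constant $c>0$ such that, for large $\kappa$, the corresponding loss \eqref{eq:Gamma} is at least $c\kappa^{c/d}/(d\log\kappa)$. In particular, a loss that is polynomial in $\log\kappa$ requires $d$ to be at least of order $\log\kappa/\log\log\kappa$.
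\end{corollary}

\begin{proof}
Assume that the restricted loss is finite, and use it to define $b$ in Lemma~\ref{lem:limit}. In that proof, $T_{n,\kappa}/T_{n,1}=\kappa(1+G)/(1+\kappa G)$ has degree at most $d$ in $(1-e^{-a_ns})/a_n$, which tends to $s$. Normalizing the coefficients and passing to a subsequence shows that $W^2$ is rational of degree at most $d$.

Let $\nu$ have mass $e^{-j}$ at $y=e^j$ for each integer $0\le j\le L$. Then $\|T_{[y]}\|^2\le By$ at these points, where $B=2bL\ge1$. Put $\ell=L/(16(2d+1))$. It suffices to prove $B\gtrsim e^\ell/d$, so we may assume that $B\le e^{L/8}$ and that $de^{-\ell}$ is small.

The estimates \eqref{eq:Wupper}, \eqref{eq:bad} and \eqref{eq:damping} do not depend on $\nu$. They show that every octave in $[e^{L/4},e^{L/2}]$ contains a point where
\[
1/B\lesssim|W|/\omega\le9,\qquad \re W/|W|\gtrsim1/B .
\]
This range has a subinterval of logarithmic length $4\ell$ whose interior contains no modulus of a zero or pole of $W^2$. For $|s|$ in its middle half, $W^2=Cs^k(1+O(de^{-\ell}))$ with $C>0$ and $k\in\mathbb Z$.

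If $k\ne2$, comparing $|W|/\omega$ in the first and last octaves of this half gives $B\gtrsim e^\ell$. If $k=2$, then $\re W/|W|\lesssim de^{-\ell}$ on the imaginary axis, and so $B\gtrsim e^\ell/d$.
\end{proof}

\begin{remark}
Both theorems cover linearly dependent design elements, and Theorem~\ref{thm:minimax} is uniform in the dimension and the condition number. For singular $\bR$, the matrix inequality in \cite[Theorem~1]{liu} must be restricted to the range of $\bR$. On the kernel, its left side vanishes as a quadratic form while its right side is negative.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, the limit $\delta\to0$ is taken with the design fixed. The lower bounds concern the worst design, and Lemma~\ref{lem:limit} gives no bound on its dimension. They do not cover time-varying or data-dependent gains, or algorithms that evaluate several gradients per sample.
\end{remark}

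\section{Numerical examples}\label{sec:examples}

We take $\beta=1$. All values in this section come from closed formulas, without simulation. For LMS with a small gain $a$, \eqref{eq:AN} gives $A=1/(a^2\min_i\lambda_i)$ and $N=\sum_ia\lambda_i/(2-a\lambda_i)$. By Lemma~\ref{lem:AN}, Theorem~\ref{thm:minimax} and \eqref{eq:amgm}, optimally tuned LMS satisfies
\begin{equation}\label{eq:lms}
\lim_{\delta\to0}\frac{\Err_{\rm LMS}}{\Err_*}=\Big(\frac{3\pi}8\,\frac{\tr\bR}{\sqrt{\min_i\lambda_i}\;\tr\bR^{1/2}}\Big)^{2/3}.
\end{equation}

\begin{example}
Table~\ref{tab:ex} uses the four covariance matrices of \cite[Example~1]{liu}. Plain LMS is within $12\%$ of the minimax error when the nonzero eigenvalues are equal. This includes the singular case 1D. If its zero eigenvalue is replaced by a small $\lambda>0$, then $\Pi$ hardly changes, but the ratio \eqref{eq:lms} grows like $\lambda^{-1/3}$.
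\end{example}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & 1A & 1B & 1C & 1D\\
\hline
Eigenvalues of $\bR$ & $1,\,1$ & $1,\,4$ & $0.5,\,1.5$ & $0,\,2$\\
$\tr\bR^{1/2}$ & 2.00 & 3.00 & 1.93 & 1.41\\
$10^4\,\Pi$ & 1.69 & 2.22 & 1.66 & 1.34\\
LMS ratio \eqref{eq:lms} & 1.12 & 1.57 & 1.44 & 1.12\\
\hline
\end{tabular}
\caption{Leading term of the minimax error for $\sigma=0.1$ and $\delta=10^{-4}$, and the limiting loss of LMS.}
\label{tab:ex}
\end{table}

\begin{example}
Let $\lambda_i=i^{-2}$ for $1\le i\le m$, so that $\kappa=m^2$ and $\tr\bR^{1/2}\sim\log m$. The ratio \eqref{eq:lms} is of order $(m/\log m)^{2/3}$, and it is about $41$ for $m=1000$. The Newton gain $a\bR^{-1}$ has $A=1/a^2$ and $N=ma/(2-a)$. Its ratio has the same order, and is about $29$ for $m=1000$. The scalar algorithm of Step 4 has ratio $O(\log^{4/3}m)$ and uses $O(m\log m)$ operations per sample.
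\end{example}

\section{Conclusion and future work}\label{sec:conclusion}

For IID designs with finite fourth moments, Gaussian noise and slow drift of order $\beta\ge1/2$, Theorem~\ref{thm:minimax} gives the minimax tracking error in terms of $\tr\bR^{1/(2\beta)}$. Theorem~\ref{thm:main} shows that constant scalar gains reach this error up to a constant, uniformly over designs, exactly when $\beta<1$. It also gives the sharp loss for $\beta\ge1$. By Corollary~\ref{cor:memory}, every fixed number of momentum terms loses a power of the condition number at bounded velocity, even with averaging.

It remains open how large the dimension must be for the worst loss to appear, and what the best constant gain algorithm is for an individual spectrum. Other open cases are fast drift, a design covariance that changes with time, and temporally dependent design vectors.

\end{document}
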